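# Exact free entropy of narrow one-hidden-layer networks at every temperature and weight decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network that does not sample the exact posterior loses the identities on which the Bayes-optimal theory rests. For one-hidden-layer networks whose width is large but much smaller than the input dimension, Pérez Ortiz et al. treated this situation by a replica symmetric approximation. We determine the free entropy exactly for regression with square loss, at every sample-to-parameter ratio, temperature, weight decay and noise level. The admissible activations include ReLU, leaky ReLU, softplus, GELU and SiLU. The formula involves only scalar paths and a distribution of norms and alignments of hidden units. Its maximizers give the generalization error of Gibbs samples, and its zero temperature limit gives the minimal empirical risk. It shows that the replica symmetric memorization branch is always unstable, and that the replica symmetric value is wrong in an explicit regime.

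## 1 Introduction and related works

Consider a student with $K$ hidden units and input dimension $N$, trained on $P=\alpha NK$ examples from a teacher of the same shape. Pérez Ortiz et al. [1] studied the Gibbs measure of its regularized empirical risk when $N\to\infty$ and then $K\to\infty$. Their main result is a formula for the free entropy and the generalization error. It is derived by the replica method under two further assumptions: replica symmetry (RS), and constant diagonal and off-diagonal entries in the $K\times K$ overlap matrices.

We prove an exact formula in the same limit, without either assumption. The main difficulty is that all hidden units see the same data. They could gain by becoming correlated with each other, and the output of the network would then not even be Gaussian. We show that the square loss forbids any such gain.

**Related works —** At fixed $K$, the Bayes-optimal formula was proved in [2] under a technical assumption. Bayes-optimal predictions at extensive width are given in [3]. For empirical risk minimization (ERM) at fixed $K$, Montanari and Zhou [4] conjecture a Parisi formula with matrix-valued paths. Formulas of that kind are theorems for Gaussian vector spin glasses [8, 9].

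For a single unit with random labels, the free energy is now known for general bounded potentials [5, 6]. Camilli, Contucci, Gerace and Mingione [7] prove single-layer upper bounds for arbitrary priors on a sphere. Our interpolation in the number of examples follows these works, and Proposition 9 is a two-layer counterpart of [7, (2.10)]. None of these results identifies the limit studied in [1] away from the Bayes-optimal setting.

We also use Guerra's interpolation, the Guerra–Toninelli splitting and the Aizenman–Sims–Starr scheme, all presented in [10]. Lemma 4 is a multilevel analogue of the submodularity of the entropy of sums [15]. Lemma 6 combines arguments of Latała and Chatterjee [12] with the control representation of [13].

**Our contributions —**

- We prove a scalar variational formula for the free entropy at all parameter values, and describe the hidden units and the generalization error of a Gibbs sample (Theorem 1).
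- We obtain the global minimum of the non-convex empirical risk (Theorem 2).
- We identify the potential of [1] as a restriction of ours, and prove that the restriction can change the value (Proposition 3).

## 2 Setting and main results

### 2.1 Empirical risk and Gibbs measure

For $W=(w_k)_{k\le K}$ with $w_k\in\mathbb R^N$, set $r_k=|w_k|^2/N$ and

$$f_W(x)=\frac1{\sqrt K}\sum_{k\le K}\Big[\sigma\Big(\frac{w_k\cdot x}{\sqrt N}\Big)-\mathbb E\,\sigma(\sqrt{r_k}Z)\Big],\qquad Z\sim\mathcal N(0,1).$$

This is the centered network of [1] with all-ones readouts. The labels are $y^\mu=f_{W^\star}(x^\mu)+\sqrt\Delta\,z^\mu$ for $\mu\le P$. All entries of $W^\star$, $x^\mu$ and $z^\mu$ are independent standard Gaussians. Define

$$\mathcal L(W)=\frac12\sum_{\mu\le P}\big(y^\mu-f_W(x^\mu)\big)^2+\frac\lambda2\|W\|_F^2,\qquad \mathcal Z_\beta=\int e^{-\beta\mathcal L(W)}\,dW .$$

The generalization error is $\epsilon_g(W)=\mathbb E_{x,y}(y-f_W(x))^2$.

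We send $N\to\infty$ with $P/(NK)\to\alpha$, and then $K\to\infty$. Thus $X\to x$ means that $\lim_K\limsup_N\mathbb P(|X-x|>\varepsilon)=0$ for every $\varepsilon>0$.

Let $m_k$ be the length of the projection of $w_k/|w_k|$ on the span of the teacher's weights. We call $\theta_k=(r_k,m_k)$ the *type* of unit $k$, and write $\nu_W$ for the empirical law of the types.

**Activations —** Let $c_j(r)=\mathbb E[\sigma(\sqrt rZ)\mathrm{He}_j(Z)]$, where the Hermite polynomials are orthonormal. We assume throughout that:

1. $\sigma$ is Lipschitz, and $\sigma(z)-az$ is even for some $a\in\mathbb R$;
2. $c_2(r)\neq0$ and $c_j(r)c_j(r')\ge0$ for all $j\ge2$ and $r,r'>0$;
3. $\varepsilon_J:=\sup_{r>0}c_2(r)^{-2}\sum_{j\ge J}c_j(r)^2$ is finite for $J=2$ and tends to $0$ as $J\to\infty$.

Section E verifies these conditions for the activations named in the abstract. We write

$$g_{r,r'}(q)=\sum_{j\ge2}c_j(r)c_j(r')q^j,\qquad g_r=g_{r,r}.$$

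These functions are even, nonnegative and convex on $[-1,1]$. Since $\sigma$ is Lipschitz, $g_r(1)\le g_r'(1)\le Cr$.

### 2.2 Main results: exact formulas for the free entropy, the test error and the minimal risk

**Free entropy and order parameters —** A *path* is a nonincreasing function $d:[0,1]\to[0,\infty)$. Put $\Lambda_d(s)=\int_0^1\min(d(u),s)\,du$. The entropic and energetic potentials are

$$S(\delta)=\frac12\int_0^1\Big(\frac1{\Lambda_\delta(s)}-\frac1s\Big)ds,\qquad V(d;E)=-\frac12\int_0^E\frac{ds}{\beta^{-1}+\Lambda_d(s)} .$$

For a type $\theta=(r,m)$, and a law $\nu$ on types with $\int r\,d\nu<\infty$, let

$$h(\theta)=\tfrac12\ln\big(2\pi e\,r(1-m^2)\big)-\tfrac12\beta\lambda r,\qquad D_\theta(\delta)=g_r(1)-g_r\big(1-(1-m^2)\delta\big),$$

$$E(\nu)=\Delta+\int\big[g_r(1)-2g_{r,1}(m)+g_1(1)\big]\,d\nu .$$

Finally, define

$$\mathcal P_\beta(\nu)=\int h\,d\nu+\inf_{(\delta_\theta)}\Big\{\int S(\delta_\theta)\,d\nu+\alpha V\big(d;E(\nu)\big)\Big\},\qquad d(u)=\int D_\theta(\delta_\theta(u))\,d\nu. \tag{1}$$

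The infimum runs over measurable maps $\theta\mapsto\delta_\theta$ with finite range, where each $\delta_\theta$ is a step path with values in $(0,1]$.

**Theorem 1.** *Let $\alpha,\beta,\lambda>0$ and $\Delta\ge0$. Then $\mathcal P_\beta$ attains its maximum, and*

$$\frac1{NK}\ln\mathcal Z_\beta\to\Phi_\beta:=\max_\nu\mathcal P_\beta(\nu).$$

*The expectation has the same limit. Let $\mathcal M$ be the set of maximizers and let $W$ be drawn from the Gibbs measure. Then, with any metric for weak convergence,*

$$\inf_{\nu\in\mathcal M}\big\{\mathrm{dist}(\nu_W,\nu)+|\epsilon_g(W)-E(\nu)|\big\}\to0 .$$

**Empirical risk minimization —** Let $\mathcal E$ be the set of limit points of $E(\nu_\beta)$ along sequences with $\beta\to\infty$ and $\mathcal P_\beta(\nu_\beta)=\Phi_\beta-o(\beta)$.

**Theorem 2.** *The limit $e_0=-\lim_{\beta\to\infty}\Phi_\beta/\beta$ exists, and $\min\mathcal L/(NK)\to e_0$. If $\sigma$ is positively homogeneous, as ReLU is, then every minimizer $\widehat W$ satisfies $\mathrm{dist}(\epsilon_g(\widehat W),\mathcal E)\to0$.*

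## 3 Comparison with the replica symmetric prediction

Take $\nu$ to be a point mass at $\theta=(r,m)$ and take $\delta$ constant. Set $v_d=r(1-m^2)\delta$, $q_d=r-v_d$ and $m_d=\sqrt r\,m$. The functional in (1) becomes

$$\mathcal P^{\rm RS}(\theta,\delta)=\frac12\Big[1+\frac{q_d-m_d^2}{v_d}+\ln(2\pi v_d)-\beta\lambda r\Big]-\frac\alpha2\Big[\ln(1+\beta d)+\frac{E(\nu)-d}{\beta^{-1}+d}\Big].$$

Up to an additive constant, this is the large-$K$ regression potential of [1], once its off-diagonal parameters cancel the linear part of the error.

**Proposition 3.**

*(a) Let $\nu$ be the point mass at $\theta=(r,0)$, and let $\delta\in(0,1)$ be a stationary point of $\mathcal P^{\rm RS}(\theta,\cdot)$. Then $\mathcal P_\beta(\nu)<\mathcal P^{\rm RS}(\theta,\delta)$.*

*(b) Let $\sigma$ be ReLU, and fix $\alpha>0$ and $\bar p>2\pi$. If $\lambda=1/\beta$, $\Delta=\bar p/(\alpha\beta^2)$ and $\beta$ is small enough, then $\Phi_\beta<\sup_\theta\inf_\delta\mathcal P^{\rm RS}(\theta,\delta)$.*

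Part (a) covers the whole memorization branch of [1], on which $m_d=0$ and $q_d>0$.

## 4 Discussion and conclusion

For these activations, the reduction to scalar order parameters proposed in [1] is correct, provided that each unit may have its own type and may break replica symmetry. Correlations between units do not contribute at leading order.

Our proof uses the square loss through the concavity of $V$, and the activation through the positivity and convexity of $g$. It does not cover Erf, classification, or a joint scaling of $K$ and $N$. We also do not prove that the maximizer is unique, so the errors are located in a set that may have several elements.

# Supplementary Material

The symbol $o(1)$ refers to the sequential limit unless another limit is named. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed large $K$. Constants $C$ and $c$ do not depend on $N$ or $K$. We write $\bar r=K^{-1}\sum_kr_k$, and $\langle\cdot\rangle$ denotes a Gibbs average.

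## A Preliminaries

### A.1 Dual form of the potential

Let $Q(\nu,E)$ be the infimum in (1) with $E$ in place of $E(\nu)$. For bounded nondecreasing $p:[0,1]\to[0,\infty)$, put

$$\psi(p;\theta)=\inf_\delta\Big\{S(\delta)+\frac12\int pD_\theta(\delta)\Big\},\qquad V^*(p;E)=\sup_d\Big\{\alpha V(d;E)-\frac12\int pd\Big\}.$$

Write $\chi=\beta^{-1}+\Lambda_d$ and $U_d(u)=\int_{\min(d(u),E)}^E\chi(s)^{-2}ds$. Since $\Lambda_d$ is concave and nondecreasing in $d$, so is $V$, and

$$V(d';E)\le V(d;E)+\tfrac12\int U_d\,(d'-d).$$

Hence $d$ attains the supremum defining $V^*(\alpha U_d;E)$. Exchanging the infima over $p$ and $(\delta_\theta)$ gives

$$Q(\nu,E)=\inf_p\Big\{\int\psi(p;\theta)\,d\nu+V^*(p;E)\Big\}. \tag{2}$$

It suffices to take step functions $p\le\alpha\beta^2E$, which form a relatively compact subset of $L^1$. In the same way, $S\ge0$ is convex, with subgradient $-\frac12\int_{\delta(u)}^1\Lambda_\delta^{-2}$.

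Since $\beta^{-1}\le\chi(s)\le\beta^{-1}+s$, we have for $E\le E'$

$$\frac\alpha2\ln\frac{1+\beta E'}{1+\beta E}\le Q(\nu,E)-Q(\nu,E')\le\frac{\alpha\beta}2(E'-E). \tag{3}$$

A constant path satisfies $S(\delta)\le(1-\delta)/(2\delta)$ and $D_\theta(\delta)\le Cr\delta$. Therefore

$$0\le\psi(p;\theta)\le C\sqrt{r\|p\|_\infty}. \tag{4}$$

The function $\psi$ is also continuous in $\theta$, uniformly over $\|p\|_\infty\le C$. So $Q$ is continuous on $\{\int r\,d\nu\le C\}\times[0,C]$.

Because $\mathcal P_\beta(\nu)\le\int h\,d\nu$, maximizing sequences have bounded $\int r\,d\nu$. The map $\nu\mapsto\int(h+\beta\lambda r/4)\,d\nu$ is upper semicontinuous, while $\int r\,d\nu$ and $E(\nu)$ are lower semicontinuous. Thus every maximizing sequence has a subsequence converging to a maximizer. Along it $\int r\,d\nu$ converges too, and hence so does $E(\nu)$.

### A.2 Cascades

Let $p=p_i$ on $[u_i,u_{i+1})$, where $0=u_0<\dots<u_{I+1}=1$, and set $p_{-1}=0$. Let $(\mathsf v_\gamma)$ be the Ruelle cascade with parameters $u_1,\dots,u_I$. Given a probability measure $\mu$ and a Hilbert-valued map $\phi$ with compact range, define

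$$\Psi(p;\mu,\phi)=\mathbb E\ln\sum_\gamma \mathsf v_\gamma\int e^{H_\gamma(s)-\frac12b_p|\phi(s)|^2}d\mu(s),\qquad b_p=\sum_iu_i(p_i-p_{i-1})=p_I-\int p .$$

Here $H$ is a centered Gaussian field with covariance $p_{\gamma\wedge\gamma'}\,\phi(s)\cdot\phi(s')$. We use two facts from [10, Chapters 2–4].

**(F1)** Such expectations are computed by applying $X\mapsto u_i^{-1}\ln\mathbb Ee^{u_iX}$ to the level-$i$ variables, for $i=I,\dots,0$. At $u_0=0$ this is a plain expectation. Under the averaged Gibbs measure, the level-$i$ variables are tilted by the normalized weight $e^{u_iX}$, and $\gamma\wedge\gamma'=i$ has probability $u_{i+1}-u_i$.

**(F2)** Consider systems of size $n$ whose log-partition functions fluctuate by $O(\sqrt n)$, and finitely many bounded positive semidefinite kernels with constant diagonals. One can add a Gaussian perturbation, whose covariance is $n^{2/3}$ times a power series in these kernels with random coefficients, so that each overlap array asymptotically satisfies the Ghirlanda–Guerra identities on average over the coefficients. Every limiting array is then nonnegative, is determined by its diagonal and the law of one off-diagonal entry, and is a limit in law of cascade arrays.

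The perturbation changes the free entropy by $o(n)$. Any quantity that can be approximated by continuous functions of finitely many overlaps can then be evaluated on a cascade. In all our applications the fluctuation bound holds uniformly in the reference measure. It follows from Efron–Stein for the examples, Gaussian concentration for the fields, and the bounded variance of the cascade contribution.

By Gaussian integration by parts, the derivative of $\Psi(\tau p;\mu,\phi)$ in $\tau$ is

$$\tfrac12\,\mathbb E\Big\langle |\phi(s)|^2\int p-p_{\gamma\wedge\gamma'}\,\phi(s)\cdot\phi(s')\Big\rangle . \tag{5}$$

If $|\phi|$ is constant, (5) equals $\frac14\mathbb E\langle p_{\gamma\wedge\gamma'}|\phi(s)-\phi(s')|^2\rangle$.

The same calculation shows that $\Psi$ is Lipschitz in the kernel for the uniform norm, and Lipschitz in $p\in L^1$ with constant $\sup|\phi|^2$. This extends $\Psi$ to all $p$. It also shows that, among maps of constant norm, $\Psi$ depends only on the distances $|\phi(s)-\phi(s')|$. Finally, $\Psi$ is concave in $\mu$.

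### A.3 Adding one example

Let $t$ be a process independent of a Gibbs measure, and set $\mathcal J=\mathbb E\ln\langle e^{-\beta t^2/2}\rangle$. Define $\mathcal J_A$ in the same way with $\ell_A(t)=\min(t^2/2,A)$ in place of $t^2/2$.

Reweighting by a decreasing function of $|t|$ lowers the mean of every increasing function of $|t|$. Together with Jensen's inequality, this gives

$$0\le\mathcal J_A-\mathcal J\le\beta\sup_s\mathbb E\big(t(s)^2/2-A\big)_+ . \tag{6}$$

Polynomial approximation of the logarithm shows that $\mathcal J_A$ depends continuously on the finite-dimensional laws of $t$, uniformly in the Gibbs measure.

Suppose now that $t$ is Gaussian on a cascade, with variance $E$ and covariance $E-d(u)$ between two replicas that meet at level $u$. Let $\xi$ be an independent shift common to all states. Then

$$\mathbb E\ln\langle e^{-\beta(t+\xi)^2/2}\rangle=V(d;E+\mathbb E\xi^2). \tag{7}$$

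To see this, start from $\chi=\beta^{-1}$ and iterate

$$\frac1u\ln\mathbb E\,e^{-u(y+\sqrt vZ)^2/(2\chi)}=-\frac{y^2}{2(\chi+uv)}-\frac1{2u}\ln\Big(1+\frac{uv}\chi\Big).$$

The first step has $u=1$ and $v=d_I$. Step $i$ has $u=u_i$ and $v=d_{i-1}-d_i$, with $d_{-1}=E$.

Under the tilted law, $y/\chi$ is a martingale ending at $\beta t$, and its increments have variance $v/(\chi(\chi+uv))$. For $\xi=0$, the reweighted moments are therefore

$$\beta^2\,\mathbb E[tt'\mid u]=U_d(u),\qquad\beta^2\,\mathbb E\,t^2=U_*:=\int_0^E\chi^{-2}. \tag{8}$$

## B Hidden units in a common Gaussian field

### B.1 Sharing the field does not help

**Lemma 4.** *For $\phi(s)=\sum_k\phi_k(s_k)$, one has $\Psi(p;\otimes_k\mu_k,\phi)\le\sum_k\Psi(p;\mu_k,\phi_k)$.*

*Proof.* By continuity we may assume that the state spaces are finite and the $\mu_k$ have full support. Let $\kappa(s,s')=\sum_{k\ne l}\phi_k(s_k)\cdot\phi_l(s_l')$ and $\kappa_0(s)=\kappa(s,s)$. For parameters $\tau_i\in[0,1]$, let $G_i$ be a Gaussian field with covariance

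$$(p_i-p_{i-1})\Big[\sum_k\phi_k(s_k)\cdot\phi_k(s'_k)+\tau_i\kappa(s,s')\Big]$$

and with mean equal to $-u_i/2$ times its variance. For a function $b$ on the product space, set

$$X_I(b)=\ln\int e^b\,d(\otimes_k\mu_k),\qquad X_{i-1}(b)=u_i^{-1}\ln\mathbb E\,e^{u_iX_i(b+G_i)}.$$

The two sides of the lemma are $X_{-1}(0)$ at $\tau\equiv1$ and at $\tau\equiv0$. Each $X_i$ is convex, and $\pi_i=\nabla X_i$ is a probability vector with positive entries.

Write $\tilde{\mathbb E}$ for tilted expectations. Backward induction gives $\pi_i=\tilde{\mathbb E}\pi_j$ for $j\ge i$, and

$$\nabla^2X_i+u_i\,\pi_i\otimes\pi_i=\mathrm{diag}\,\pi_i-\sum_{j\ge i}(u_{j+1}-u_j)\,\tilde{\mathbb E}[\pi_j\otimes\pi_j]. \tag{9}$$

Consequently

$$\partial_{\tau_i}X_{-1}(0)=\frac{p_i-p_{i-1}}2\sum_{j\ge i}(u_{j+1}-u_j)\,\tilde{\mathbb E}\big[\pi_j(\kappa_0)-\pi_j\otimes\pi_j(\kappa)\big]. \tag{10}$$

We lower $\tau_I$ to zero first, then $\tau_{I-1}$, and so on. It suffices to show that each bracket in (10) is nonpositive when $\tau_{i+1}=\dots=\tau_I=0$.

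Call $b$ *additive* if $b(s)=\sum_kb_k(s_k)$. Fix $j\ge i$. The levels after $j$ are independent across units, so $X_j(b)=\sum_kX_{j,k}(b_k)$ for additive $b$, and $\nabla X_j(b)$ is then a product measure.

Every product measure with positive entries arises in this way. Indeed, $X_{j,k}$ commutes with adding constants and is at least $\max b_k$ minus a constant. Hence $X_{j,k}(b_k)-\pi^k(b_k)$ has a minimizer for every positive probability vector $\pi^k$.

In (10), $\pi_j$ is evaluated at $b=(\text{additive})-v\kappa_0$ for some $v\ge0$. Let $\pi'$ be the product of the marginals of $\pi_j$, and choose an additive $b'$ with $\nabla X_j(b')=\pi'$. The gradient of a convex function is monotone, and $\pi_j$ and $\pi'$ agree on additive functions. Therefore

$$0\le(\pi_j-\pi')(b-b')=-v\big[\pi_j(\kappa_0)-\pi'(\kappa_0)\big].$$

Since $\pi'(\kappa_0)=\pi_j\otimes\pi_j(\kappa)$, the bracket is nonpositive when $v>0$. When $v=0$ we have $\pi_j=\pi'$, and it vanishes. ∎

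### B.2 One unit

Fix types $\theta_1,\dots,\theta_K$ and orthonormal vectors $e_1,\dots,e_K$ orthogonal to $\mathbb R^n$. For $v\in S^{n-1}$, put

$$\omega_k(v)=m_ke_k+\sqrt{1-m_k^2}\,v,\qquad\phi_k(v)=\sqrt n\,\big(c_j(r_k)\,\omega_k(v)^{\otimes j}\big)_{j\ge2}. \tag{11}$$

Then $\phi_k(v)\cdot\phi_l(v')=n\xi_{kl}(v\cdot v')$, where each $\xi_{kl}$ is convex on $[-1,1]$ and has nonnegative coefficients. We have $\xi_{kk}(1)-\xi_{kk}(1-\delta)=D_{\theta_k}(\delta)$, and $0\le\xi_{kl}(q)\le Cq^2$ for $k\neq l$.

By continuity, in the next two proofs we may keep only finitely many $j$ and take $p$ to be a step function.

**Lemma 5.** *For the uniform measure $\mu$ on $S^{n-1}$, $\lim_n\Psi(p;\mu,\phi_k)/n=\psi(p;\theta_k)$.*

*Proof. Linear field.* First take $\phi(v)=\sqrt nv$. Talagrand [11, Section 3] shows that $\Psi/n$ converges to

$$\psi_0(p)=\frac12\inf_{b>b_p}\Big[b-1-\ln b+\frac{p_0}{b_0}+\sum_{i\ge1}\frac1{u_i}\ln\frac{b_i}{b_{i-1}}\Big]-\frac{b_p}2,$$

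where $b_i=b-\sum_{j>i}u_j(p_j-p_{j-1})$.

At the minimizer, set $\delta_I=1/b$ and $\delta_{i-1}-\delta_i=(p_i-p_{i-1})/(b_ib_{i-1})$. Stationarity in $b$ reads $1-\delta_0=p_0/b_0^2$. It follows that $\Lambda_\delta(\delta_i)=1/b_i$ and $p(u)=\int_{\delta(u)}^1\Lambda_\delta^{-2}$, so $\delta$ minimizes the convex functional $S(\delta)+\frac12\int p\delta$. Moreover $\int p\delta=[s/\Lambda_\delta(s)]_{0+}^1=b_0-1$. Substituting gives

$$\psi_0(p)=\inf_\delta\Big\{S(\delta)+\frac12\int p\delta\Big\}. \tag{12}$$

The convergence is uniform over $\|p\|_\infty\le C$, by the Lipschitz bound and compactness.

*Upper bound.* Let $\xi=\xi_{kk}-\xi_{kk}(0)$ and $q=1-\delta$. Interpolate between the given field and the linear field with path $p\,\xi'(q)$. With $R=v\cdot v'$, the derivative divided by $n$ is

$$\tfrac12\mathbb E\big\langle p\,[\xi(1)-\xi(R)-\xi'(q)(1-R)]\big\rangle\le\tfrac12\int p\,[\xi(1)-\xi(q)-\xi'(q)\delta],$$

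by convexity of $\xi$. Adding (12) gives the bound $S(\delta)+\frac12\int pD_{\theta_k}(\delta)$.

*Lower bound.* The uniform measure is an average of rotated copies of any probability measure on the sphere. By concavity of $\Psi$, we may therefore restrict to a product of $L$ spheres, each in dimension $n'$ and of radius $L^{-1/2}$.

Let $\vartheta(q)=q\xi'(q)-\xi(q)$. If one more block has overlap $R'$, then

$$(L+1)\,\xi\Big(\frac{LR+R'}{L+1}\Big)=L\xi(R)-\vartheta(R)+\xi'(R)R'+O(1/L).$$

The Aizenman–Sims–Starr increment is thus the difference of two cavity terms, with kernels $n'p\,\xi'(R)R'$ and $n'p\,\vartheta(R)$, minus $n'b_p\xi(1)/2$.

Apply (F2) to $p_{\gamma\wedge\gamma'}\xi'(R)$ and $p_{\gamma\wedge\gamma'}\vartheta(R)$. The perturbation is a sum of independent fields attached to the vertices of the tree, so the law of $\gamma\wedge\gamma'$ is unchanged. Pass to a subsequence realizing the lower limit of the increments. Let $\tilde p$ be the quantile function of the limit of $p\,\xi'(R)$. Up to an error that vanishes as $n'\to\infty$, the increment divided by $n'$ is

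$$\psi_0(\tilde p)+\tfrac12\mathbb E\,p\,[\xi(1)-\xi(R)-\xi'(R)(1-R)].$$

Choose $\delta$ nearly optimal in (12) for $\tilde p$, and a uniform variable $u$ with $\tilde p(u)=p\,\xi'(R)$. Up to a small error, the last display equals

$$S(\delta)+\tfrac12\mathbb E\,p\,\big[\xi(1)-\xi(R)-\xi'(R)(1-\delta(u)-R)\big].$$

By convexity the bracket is at least $D_{\theta_k}(\delta(u))$. By the rearrangement inequality, the total is at least $S(\delta)+\frac12\int pD_{\theta_k}(\delta)$. ∎

### B.3 Orthogonal units lose nothing

**Lemma 6.** *Let $\mu_\perp$ be the uniform measure on orthonormal $K$-frames in $\mathbb R^n$. For fixed $K$,*

$$\liminf_n\frac1n\Psi\Big(p;\mu_\perp,\sum_k\phi_k\Big)\ge\sum_k\psi(p;\theta_k).$$

*Proof.* Let $B$ be a standard Brownian motion in the feature space. Put $T=p_I$, and $u(\tau)=u_i$ on $[p_{i-1},p_i)$. For a map $\phi$ of constant norm,

$$\Psi+\frac{b_p}2|\phi|^2=\sup_\pi\mathbb E\Big[B_T\cdot\pi(\phi)+\frac12\int_0^Tu\,|\pi_\tau(\phi)|^2d\tau-\mathrm{KL}(\pi|\mu)\Big]. \tag{13}$$

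Here $\pi$ is a random probability measure and $\pi_\tau=\mathbb E[\pi|\mathcal F_\tau]$, for any filtration in which $B$ is Brownian.

Indeed, Itô's formula applied to (F1) expresses the left side as the supremum, over adapted controls $\mathsf a$, of

$$\mathbb E\Big[\ln\int e^{(B_T+\int u\mathsf a)\cdot\phi}d\mu-\frac12\int u|\mathsf a|^2\Big];$$

see [13]. Inserting the Gibbs variational principle and optimizing over $\mathsf a$ gives (13).

For the optimizer, (9) shows that every test function $G$ satisfies

$$d\pi_\tau(G)=\Pi_\tau\big[G(v)(\phi(v)-\phi(\tilde v))\big]\cdot dB_\tau,$$

where $\Pi_\tau$ is a coupling of $\pi_\tau$ with itself.

Fix $c<1$. Set $B^k=\sqrt cB+\sqrt{1-c}\,\tilde B^k$, with independent Brownian motions $\tilde B^k$. Let $\pi^k$ be the optimizer for unit $k$ alone, driven by $B^k$. We claim that for $k\ne l$,

$$\Theta_n(c):=\mathbb E\,\pi^k\otimes\pi^l\big[(v\cdot v')^2\big]\to0\qquad(n\to\infty). \tag{14}$$

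Take $G=e^{\eta n(v\cdot v')^2}$ with $\eta>0$. By Itô's formula,

$$\frac d{d\tau}\mathbb E\,\pi^k_\tau\otimes\pi^l_\tau(G)=c\,\mathbb E\,\Pi^k_\tau\otimes\Pi^l_\tau\big[G\,(\phi_k(v)-\phi_k(\tilde v))\cdot(\phi_l(v')-\phi_l(\tilde v'))\big].$$

The inner product is at most $Cn[(v\cdot v')^2+(\tilde v\cdot\tilde v')^2]$, and the two squares have the same law. By rearrangement, the derivative is at most $2Cc\,\partial_\eta\mathbb E\,\pi^k_\tau\otimes\pi^l_\tau(G)$.

For small $c$, the expectation is therefore nonincreasing along $\eta=1/4-2Cc\tau$. It is bounded at $\tau=0$, where both measures are uniform by rotation invariance. This proves (14) for small $c$.

The Wiener chaos expansion writes $\Theta_n$ as a power series in $c$ whose coefficients have absolute sum at most one. Vitali's theorem now gives (14) for every $c<1$.

Evaluate the functional in (13) at $\pi=\otimes_k\pi^k$, with the product reference measure. The entropies add. The cross terms in $|\pi_\tau(\phi)|^2$ are nonnegative, because $\xi_{kl}\ge0$. Each linear term is of size $O(n)$ and is multiplied by $\sqrt c$. We thus obtain the sum of the one-unit values, up to a loss $O((1-\sqrt c)n)$.

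Finally, push $\pi$ forward by Gram–Schmidt. The reference measure becomes $\mu_\perp$, and the relative entropy does not increase. By (14), the vectors move by a distance that tends to zero in probability. The other terms change by $o(n)$, since Gaussian tensors of fixed order have injective norm $O(\sqrt n)$. On frames we have $|\sum\phi_k|^2=\sum|\phi_k|^2$. Apply Lemma 5 and let $c\to1$. ∎

## C The limit of many hidden units

At fixed $K$, w.h.p. the input matrix has norm $O(\sqrt P)$. The vector of residuals divided by $\sqrt P$ is then Lipschitz in $(W,W^\star)/\sqrt N$, with a constant depending on $K$.

We use this in two ways. First, we may replace the teacher by $w_k^\star=\sqrt Ne_k$ with orthonormal $e_k$. Second, we may place bounded parameters, such as norms and teacher overlaps, on a grid whose size does not depend on $N$.

### C.1 Structure of the residual

Let $\omega_k=w_k/|w_k|$. For $k\le K$, set $\omega_{K+k}=e_k$ and $r_{K+k}=1$. The residual $t_W=y-f_W(x)$ is the sum of $\sqrt\Delta z$ and of Hermite components with tensors

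$$T_j=K^{-1/2}\sum_{k\le2K}\pm\,c_j(r_k)\,\omega_k^{\otimes j},\qquad j\ge1,$$

where the sign is $+$ for teacher units. Thus $\epsilon_g(W)=\Delta+\sum_j\|T_j\|^2$. Let $\mathcal W=\{\bar r\le C_0,\ \epsilon_g\le E_1\}$.

**Lemma 7.**

*(a) Every $W$ satisfies $\epsilon_g(W)\ge E(\nu_W)$ and $\|t_W\|_2\le C(1+\|t_W\|_1)$.*

*(b) On $\mathcal W$ one has $\sum_{j\ge J}\|T_j\|^2\le C\varepsilon_J$ for $J\ge2$, and the variables $t_W^2$ are uniformly integrable.*

*(c) The set $\mathcal W$ splits into $e^{o(NK)}$ cells that do not depend on the data. In each cell, $t_W=\xi+t_W^\perp+o(1)$ in $L^2$. The shift $\xi$ is common to the cell, is independent of the process $t^\perp$, and has uniformly integrable square. The process $t^\perp$ has no component linear in $x$, and its finite-dimensional laws are uniformly close to the centered Gaussian laws with the same covariance.*

*Proof.* (a) and (b). Expand $\sum_{j\ge2}\|T_j\|^2$. The cross terms between student units are nonnegative. For even $j$, we have $\sum_l(\omega_k\cdot e_l)^j\le m_k^j$. This gives $\epsilon_g\ge E(\nu_W)$.

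Put $b_k=|c_2(r_k)|$ and $M=\sum_{k\le2K}b_k\omega_k\omega_k^\top$. Since $c_2$ has constant sign, $\|M\|_F\le\sqrt K(\|T_2\|+C)$. By Cauchy–Schwarz,

$$\sum_{j\ge J}\|T_j\|^2\le\frac{\varepsilon_J}K\sum_{k,l}b_kb_l(\omega_k\cdot\omega_l)^2\le\varepsilon_J(\|T_2\|+C)^2 .$$

Hypercontractivity for the degrees below $J$ now gives (b).

Let $t'$ be the part of $t_W$ of degree at most two. The last display gives $\|t_W\|_2\le C(1+\|t'\|_2)$. Also

$$\|t'\|_2^2\le\|t_W\|_{4/3}\|t'\|_4\le C\|t_W\|_1^{1/2}\|t_W\|_2^{1/2}\|t'\|_2 .$$

These two bounds complete (a).

(c) The eigenvalues $\mathsf m$ of $M$ satisfy $\sum\mathsf m^2\le CK$. The sum of $\Gamma\sum_{\mathsf m>\Gamma}\mathsf m$ over dyadic $\Gamma$ is at most $2\sum\mathsf m^2$. Hence some $\Gamma\in[K^{1/8},K^{1/4}]$ satisfies

$$\Gamma\sum_{\mathsf m>\Gamma}\mathsf m\le CK/\ln K .$$

Let $F$ be spanned by $T_1$ and by the eigenvectors with $\mathsf m>\Gamma$. Then $\dim F\le CK^{3/4}$. Replace $F$ by a nearby element of a $K^{-2}$-net of subspaces; such a net has $\exp O(NK^{3/4}\ln K)$ elements. The projection $\Pi$ on $F^\perp$ satisfies

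$$\|\Pi M\Pi\|_{\rm op}\le2\Gamma,\qquad\Gamma\,\mathrm{tr}((1-\Pi)M)=o(K),\qquad|\Pi T_1|=o(1).$$

Split each factor of $T_j$, for $j\ge2$, along $F$ and $F^\perp$. A component containing both kinds of factors has a flattening $K^{-1/2}M_1M_2^\top$. The columns of $M_1$ are $\sqrt{b_k}\,\Pi\omega_k$, and those of $M_2$ have norm at most $C\sqrt{b_k}\,|(1-\Pi)\omega_k|$. Its squared norm is therefore at most $C\Gamma\,\mathrm{tr}((1-\Pi)M)/K=o(1)$.

By (b), it follows that $t_W=\xi_W+t_W^\perp+o(1)$. Here $\xi_W=\mathbb E[t_W|(1-\Pi)x]$, and $t_W^\perp$ consists of the noise and the tensors $\Pi^{\otimes j}T_j$ for $j\ge2$.

By the Schur product theorem, the matrix with columns $\sqrt{b_k}(\Pi\omega_k)^{\otimes i}$ has squared operator norm at most $2\Gamma$ for every $i\ge1$. So every nontrivial flattening of $\Pi^{\otimes j}T_j$ has operator norm at most $C\Gamma/\sqrt K$, and all nontrivial self-contractions tend to zero.

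The theorem of Nualart–Peccati and Peccati–Tudor [14, Chapters 5–6] states that finitely many multiple Wiener integrals, with convergent covariances and vanishing self-contractions, converge jointly to a Gaussian vector. Together with (b), this gives the Gaussian approximation.

Finally, given $F$, the function $\xi_W$ depends continuously on the norms of the units and their coordinates in $F$. A further splitting into a number of pieces depending only on $K$ makes it constant up to $1/K$ in $L^2$. ∎

**Lemma 8.** *Fix $C_0$ and $\eta\in(0,1)$. W.h.p., for all $W$ with $\bar r\le C_0$,*

$$\Big|\frac1P\sum_\mu|t_W^\mu|-\|t_W\|_1\Big|\le C\sqrt{\bar r}+o(1).$$

*Moreover, for all $W'$ with the same norms as $W$ and $\max_k|\omega_k-\omega_k'|\le2\eta$,*

$$\frac1P\sum_\mu|f_W-f_{W'}|(x^\mu)\le\|f_W-f_{W'}\|_2+C\sqrt\eta+o(1).$$

*Proof.* Fix the norms on a grid. Symmetrization and contraction bound each expected supremum by $CK^{-1/2}\sum_k\mathcal R_k$, where $\mathcal R_k$ is the Rademacher complexity of one unit.

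In the first case, $\mathcal R_k\le C\sqrt{r_kN/P}$. In the second case, the differences of two units have empirical $L^2$ norm at most $C\eta\sqrt{r_k}$, and covering numbers at most $(C\sqrt{r_k}/\varepsilon)^{2N}$. Dudley's bound gives $\mathcal R_k\le C\sqrt{\eta r_kN/P}$.

Both suprema are $C\sqrt{K/P}$-Lipschitz in the Gaussian data, so they concentrate. ∎

Lemmas 7(a) and 8 have the following consequence. For each $C'$ there are $C_0$ and $E_1$ such that, w.h.p.,

$$\{\mathcal L\le C'NK\}\subset\mathcal W. \tag{15}$$

### C.2 Upper bound

Write $\omega_k=\zeta_k+\sqrt{1-m_k^2}\,v_k$, where $\zeta_k$ lies in the teacher's span and $v_k$ is a unit vector orthogonal to it. Under Lebesgue measure, given $(r_k,\zeta_k)_k$, the $v_k$ are independent and uniform.

**Proposition 9.** *Fix $(r_k,\zeta_k)_k$, with law of types $\nu$, and fix $E\le E_1$. W.h.p.,*

$$\frac1{NK}\ln\int_{\mathcal W\cap\{|\epsilon_g-E|\le1/K\}}e^{-\beta\sum_\mu\ell_A(t_W^\mu)}\prod_kdv_k\le Q(\nu,E)+\beta\iota(A)+o(1).$$

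*The errors are uniform in $(r_k,\zeta_k)_k$ and $E$. The function $\iota$ does not depend on $\beta$, and $\iota(A)\to0$ as $A\to\infty$.*

*Proof.* Let $\phi=\sum_k\phi_k$ with $\phi_k=\sqrt N(c_j(r_k)\omega_k^{\otimes j})_{j\ge2}$. Refine the cells of Lemma 7 so that $|\phi|^2/(NK)$ varies by at most $1/K$ in each.

One example changes the logarithm of the integral over a cell by at most $\beta A$. By McDiarmid's inequality and a union bound over $e^{o(NK)}$ cells, it suffices to bound its expectation for one cell.

Fix a step function $p$. At time $\tau\in[0,1]$, use a Poisson number of examples with mean $\tau P$, together with the cascade field of $\Psi((1-\tau)p;\cdot,\phi)$. The covariance of $t^\perp$ has diagonal $E-\mathbb E\xi^2+o(1)$. Adding one feature coordinate of size $o(1)$ makes this diagonal constant, and we apply (F2) to the resulting kernel.

Let $d$ be the path with the limiting law of the diagonal minus an off-diagonal entry. By Lemma 7(c), (6) and (7), adding an example contributes at most $V(d;E)+\beta\iota(A)/\alpha+o(1)$.

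Within the cell, $|\phi(W)-\phi(W')|^2/(NK)=\|t_W^\perp-t_{W'}^\perp\|_2^2+o(1)$. By (5) and the rearrangement inequality, the derivative in $\tau$ divided by $NK$ is therefore at most

$$\alpha V(d;E)-\frac12\int pd+\beta\iota(A)+o(1)\le V^*(p;E)+\beta\iota(A)+o(1).$$

At $\tau=0$, enlarge the cell to the full product of spheres. Lemmas 4 and 5 bound the resulting value, per weight, by $\int\psi(p;\theta)d\nu+o(1)$. Poissonization costs $O(\beta A\sqrt P)$. Optimizing over a finite net of functions $p$ and using (2) finishes the proof. ∎

### C.3 Lower bound

**Proposition 10.** *For every $\nu$, w.h.p. $\ln\mathcal Z_\beta/(NK)\ge\mathcal P_\beta(\nu)-o(1)$.*

*Proof.* By truncation and the continuity of $Q$, we may assume that $\nu$ has compact support in $(0,\infty)\times[0,1)$. Choose types in this support with empirical laws $\nu_K\to\nu$, and put $E=E(\nu_K)$.

*Step 1: removing the linear part.* For an orthonormal frame $v$ in $\mathbb R^{N-K}$, let $\tilde w_k=\sqrt{Nr_k}\,\omega_k(v_k)$, as in (11). Write $\bar w$ and $\bar w^\star$ for the averages of the $\tilde w_k$ and of the $w_k^\star$. Set

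$$w_k=\tilde w_k-(1-1/K)(\bar w-\bar w^\star).$$

This affine map has determinant $K^{-N}$ and changes $\|W\|_F^2$ by $O(N)$.

Give Lebesgue measure the weight $e^{-\beta\lambda\|\tilde W\|_F^2/2}$. A small neighborhood of the prescribed inner products then has mass $\exp(N\sum_kh(\theta_k))$, up to an arbitrarily small exponential rate. Thus

$$\frac{\ln\mathcal Z_\beta}{NK}\ge\int h\,d\nu_K+\frac1{NK}\ln\int e^{-\frac\beta2\sum_\mu(t^\mu_{W(v)})^2}d\mu_\perp(v)-o(1).$$

The last logarithm concentrates by Efron–Stein, so we bound its expectation.

The linear part of $t_{W(v)}$ has norm $O(1/K)$. Its nonlinear part is within $O(K^{-1/2})$ of that of $t_{\tilde W(v)}$. Indeed, each normalized unit moves by $O(K^{-1/2})$, and distinct units have correlations $O(1/K)$, which contribute covariances $O(K^{-2})$.

For $\tilde W(v)$, the matrix $M$ of Lemma 7 has bounded operator norm. The Gaussian approximation therefore holds without a shift.

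Using Section A.3, we replace the examples one at a time, at total cost $o(NK)$, by independent centered Gaussian processes with covariance $E-d(v,v')$, where

$$d(v,v')=\frac1K\Big[\sum_k\xi_{kk}(1)-\sum_{k,l}\xi_{kl}(v_k\cdot v_l')\Big].$$

From now on $K$ is fixed.

*Step 2: splitting into blocks.* By rotation invariance and Jensen's inequality, the free entropy does not increase when we restrict to $v=(v^1,\dots,v^L)/\sqrt L$. Here the $v^b$ are independent uniform frames in $\mathbb R^n$, and $L=\lfloor(N-K)/n\rfloor$.

Convexity of the $\xi_{kl}$ gives $d\ge\bar d:=L^{-1}\sum_bd(v^b,v'^b)$. Apply (F2) to both kernels, and replace the covariance $E-d$ by $E-\bar d$ one example at a time. By (7) and the monotonicity of $V$, this raises the free entropy by at most $o(N)$.

We are left with $\varrho L$ residuals $t_\mu=L^{-1/2}\sum_bt_\mu^b(v^b)$. The processes $t_\mu^b$ are independent, with covariance $\kappa=E-d$. We treat $\varrho=\alpha nK$ as an integer, since rounding costs $O(1/n)$ per weight.

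*Step 3: the cavity increment.* Keep $n$ fixed and let $L\to\infty$. The lower limit of the free entropy per block is at least the lower limit of the increments obtained by adding $\varrho$ examples and then one block.

Apply (F2) to $E-\bar d$. The covariance of the perturbation changes by $O(L^{-1/3})$ when $L$ increases by one, which is negligible. Choose the coefficients and a subsequence along which the increments converge to at most their averaged lower limit, the overlap arrays converge, and the identities hold after removing any fixed number of examples.

Reweighting a cascade by one example leaves its overlap law unchanged, by (F1). All these systems therefore have the same limiting path $d\le E$. By (7), the new examples contribute $\varrho V(d;E)$.

For replicas $i,j$, put $U^{ij}=\beta^2(\varrho L)^{-1}\sum_\mu t_\mu^it_\mu^j$. Up to $O(1/L)$, a joint moment of these variables is a moment involving finitely many distinct examples. Removing those examples expresses it through the overlap array of the remaining system. Truncation is justified because $\mathbb E\langle|t_\mu|^k\rangle$ is at most the corresponding Gaussian moment, as in Section A.3.

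On a cascade, the recursion factorizes over examples. By (8), $U$ thus converges in law to the cascade array with off-diagonal path $U_d$ and diagonal $U_*$.

Adding a block with state $s$ replaces $t_\mu$ by $(\sqrt L\,t_\mu+t'_\mu(s))/\sqrt{L+1}$. Up to vanishing terms, the exponent changes by

$$\frac{\varrho\,U^{11}}{2\beta}-\frac{\varrho\beta E}2+Y(s),$$

where $Y$ is conditionally Gaussian with covariance $\varrho\,U^{ij}\kappa(s,s')$.

Truncate the exponential from above. Jensen's inequality bounds the negative part of the logarithm in $L^2$, so we may pass to the limit and then remove the truncation. The block contributes at least

$$\Psi\Big(\alpha U_d;\mu_\perp,\sum_k\phi_k\Big)+\frac\varrho2\Big[\frac{U_*}\beta-\beta E+E\Big(U_*-\int U_d\Big)\Big].$$

Here we used that the kernel $nK\kappa$ and the map $\sum_k\phi_k$ define the same distances.

Fubini's theorem gives

$$U_*-\int U_d=\int_0^E\frac{\chi'}{\chi^2}=\beta-\frac1{\chi(E)},\qquad\int U_d\,d=\int_0^E\frac{\chi-\beta^{-1}-s\chi'}{\chi^2}=\frac E{\chi(E)}-\frac{U_*}\beta .$$

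So the bracket equals $-\int U_d\,d$, and the whole increment is at least

$$\Psi\Big(p;\mu_\perp,\sum_k\phi_k\Big)+nK\,V^*(p;E),\qquad p=\alpha U_d\le\alpha\beta^2E .$$

By compactness, Lemma 6 is uniform over such $p$. Divide by $nK$ and let $n\to\infty$. By (2), the result is at least $Q(\nu_K,E(\nu_K))$. Finally let $K\to\infty$. ∎

### C.4 Proof of Theorem 1

Existence of a maximizer was shown in Section A.1, and Proposition 10 gives the lower bound.

For $C'$ large, the set $\{\mathcal L>C'NK\}$ has negligible weight, because its weight is at most $e^{-\beta C'NK/2}\int e^{-\beta\lambda\|W\|_F^2/4}dW$. By (15), we may restrict to $\mathcal W$.

Divide $\mathcal W$ according to a grid for $(r_k,\zeta_k)_k$ and $\epsilon_g$. In polar coordinates, the regularizer gives each class mass at most $\exp(NK[\int h\,d\nu+o(1)])$, where $\nu$ is the law of types of a suitable representative.

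Let $E$ be the grid value of $\epsilon_g$. By Lemma 7(a), $E\ge E(\nu)-o(1)$. Proposition 9 with $A\to\infty$, together with (3), bounds the normalized logarithm of the weight of the class by

$$\mathcal P_\beta(\nu)-\frac\alpha2\ln\frac{1+\beta E}{1+\beta E(\nu)}+o(1).$$

This matches the lower bound.

It also shows that a Gibbs sample satisfies $\epsilon_g(W)-E(\nu_W)\to0$, and that its law of types is close to a near-maximizer. The compactness argument of Section A.1 gives the statement about $\mathcal M$.

Finally, at fixed $K$ the variables $\ln\mathcal Z_\beta/(NK)$ are bounded above. Jensen's inequality under the Gaussian prior bounds their negative parts in $L^2$. Hence the expectations converge as well. ∎

## D The zero temperature limit

We prove Theorem 2.

**The minimal risk.** Since $\mathcal Z_\beta\le e^{-(\beta-1)\min\mathcal L}\mathcal Z_1$ for $\beta>1$, Theorem 1 gives

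$$\frac{\min\mathcal L}{NK}\le\frac{\Phi_1-\Phi_\beta}{\beta-1}+o(1). \tag{16}$$

For the converse, let $\widehat W$ be a minimizer and write $\mathcal L(\widehat W)/(NK)=e_{\rm tr}+\lambda\bar r/2$. Since $\mathcal L(\widehat W)\le\mathcal L(0)$, (15) places $\widehat W$ in $\mathcal W$, with constants that do not depend on $\beta$.

Keep its norms, and consider the directions $\omega_k\cos\eta+\omega_k^\circ\sin\eta$. The $\omega_k^\circ$ are orthonormal and orthogonal to all student and teacher units. Let $\mathcal N$ be the set of configurations whose inner products with each other, with $\widehat W$ and with the teacher are sufficiently close to those of these directions. Its uniform measure is at least $(\sin\eta)^{NK}e^{-o(N)}$.

Write $\widehat T_j$ for the student part of $T_j$. For $W'\in\mathcal N$, up to an arbitrarily small error,

$$\|f_{W'}-f_{\widehat W}\|_2^2=\sum_{j\ge1}\Big[(1-\cos^j\eta)^2\|\widehat T_j\|^2+\frac{1-\cos^{2j}\eta}K\sum_{k\le K}c_j(r_k)^2\Big].$$

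By Lemma 7(b) and the third assumption on $\sigma$, this tends to zero uniformly as $\eta\to0$. In particular $\mathcal N\subset\mathcal W$ after enlarging $E_1$.

Fix $\varepsilon>0$. Choose $A$ large and then $\eta$ small. The loss $\ell_A$ is $\sqrt{2A}$-Lipschitz, so Lemma 8 controls the truncated loss on $\mathcal N$. Proposition 9 holds simultaneously over the grid. It therefore yields $W'\in\mathcal N$ such that, with $\nu=\nu_{W'}$ and $E'=\epsilon_g(W')$,

$$Q(\nu,E')\ge-\beta(e_{\rm tr}+\varepsilon)+\ln\sin\eta-o(1),\qquad|E'-\epsilon_g(\widehat W)|\le\varepsilon .$$

Let $\nu'$ be obtained from $\nu$ by replacing $r$ with $\max(r,1/\beta)$. Then $|E(\nu')-E(\nu)|\le C\beta^{-1/2}$. By (2)–(4),

$$Q(\nu',E(\nu'))\ge Q(\nu,E(\nu))-C\sqrt\beta .$$

On $\mathcal N$ the alignments are bounded away from one. Hence

$$\Phi_\beta\ge\mathcal P_\beta(\nu')\ge-\frac{\beta\lambda\bar r}2+Q(\nu,E(\nu))-C_\eta\sqrt\beta, \tag{17}$$

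and consequently

$$\mathcal P_\beta(\nu')\ge-\beta\Big(\frac{\min\mathcal L}{NK}+\varepsilon\Big)+\big[Q(\nu,E(\nu))-Q(\nu,E')\big]-C_\eta\sqrt\beta . \tag{18}$$

The bracket is nonnegative, by Lemma 7(a) and (3). Let $\beta\to\infty$ and then $\varepsilon\to0$ in (16) and (18). This proves the first assertion.

**The generalization error.** Suppose that $\sigma$ is positively homogeneous. We first show that $e_{\rm tr}\ge c>0$ w.h.p.

Stationarity under rescaling of $\widehat W$ gives $\lambda\|\widehat W\|_F^2=\sum_\mu t^\mu f_{\widehat W}(x^\mu)$, so $\bar r\le C\sqrt{e_{\rm tr}}$. If $\bar r$ is small, then $\epsilon_g\ge E(\nu_{\widehat W})\ge g_1(1)/2$. Uniform integrability then bounds $\|t_{\widehat W}\|_1$ from below, and Lemma 8 bounds $e_{\rm tr}$ from below. So $e_{\rm tr}\ge c$ in either case.

For large $\beta$, (18) shows that $\mathcal P_\beta(\nu')\ge\Phi_\beta-2\varepsilon\beta$ and that the bracket is at most $2\varepsilon\beta$. Inequality (17) shows that $Q(\nu,E(\nu))\le-c\beta/2$.

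Take paths that achieve $Q(\nu,E(\nu))$ up to $1$, and put $d_1=\int_0^1d$. We have $d\le E(\nu)$, because

$$g_r(1)-2g_{r,1}(m)+g_1(1)=D_\theta(1)+\sum_{j\ge2}\big(c_j(r)m^j-c_j(1)\big)^2 .$$

By concavity, $\Lambda_d(s)\ge sd_1/E(\nu)$ on $[0,E(\nu)]$. Thus

$$|V(d;E(\nu))|\le\frac{\beta E(\nu)}2\cdot\frac{\ln(1+\beta d_1)}{\beta d_1}.$$

Since $S\ge0$, the bound on $Q$ forces $\beta d_1\le C$.

Using the same paths at $E'$, the bracket in (18) is at least $\alpha(E'-E(\nu))/(2(\beta^{-1}+d_1))-1$. Hence $E'-E(\nu)\le C\varepsilon$.

So $\epsilon_g(\widehat W)$ is within $C\varepsilon$ of $E(\nu')$, where $\mathcal P_\beta(\nu')\ge\Phi_\beta-2\varepsilon\beta$ and $\beta$ is as large as we wish. Compactness of $[0,E_1+1]$ gives the second assertion. ∎

## E Replica symmetry breaking, and examples of activations

**Proof of Proposition 3.** (a) Put $q=1-\delta$, $g=g_r$, $d=g(1)-g(q)$, $\chi=\beta^{-1}+d$ and $p=\alpha(E(\nu)-d)/\chi^2>0$. Stationarity reads $q/\delta^2=pg'(q)$.

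Replace $\delta$ by $\delta+\varepsilon$ on $[0,\frac12)$ and by $\delta-\varepsilon$ on $[\frac12,1]$. This lowers $\Lambda_\delta$ by a triangle of area $\varepsilon^2/2$, so $S$ increases by $\varepsilon^2/(4\delta^2)+o(\varepsilon^2)$. To leading order, the path $d$ splits with amplitude $g'(q)\varepsilon$, and its mean changes by $-g''(q)\varepsilon^2/2$. The functional changes by

$$\frac{\varepsilon^2}4\Big[\frac1{\delta^2}-pg''(q)-\frac{\alpha g'(q)^2}{\chi^2}\Big]+o(\varepsilon^2).$$

Since $qg''(q)\ge g'(q)>0$, stationarity makes the bracket negative.

(b) With $d_1=\int_0^1d$, we have

$$\alpha V(d;E(\nu))\le-\frac{\alpha\Delta}{2(\beta^{-1}+d_1)}\le-\frac{\alpha\beta\Delta}2+\frac{\bar pd_1}2 .$$

Therefore $\Phi_\beta+\alpha\beta\Delta/2\le\max_\theta[h(\theta)+\psi(\bar p;\theta)]$, and the right side does not depend on $\beta$.

For ReLU, $g_r=rg_1$ and $g_1''(0)=1/(2\pi)$. The function $h+\psi$ decreases strictly in $m$ and increases strictly in $r\le1$. So a maximizer $\theta$ has $m=0$ and $r\ge1$.

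At this $\theta$, minimize $S(\delta)+\bar pD_\theta(\delta)/2$ over constants, and call the minimum $\psi^{\rm RS}$. Since $\bar pg_r''(0)>1$, it is attained at some $\delta<1$.

The splitting from (a) changes this functional by $\frac{\varepsilon^2}4[\delta^{-2}-\bar pg_r''(q)]+o(\varepsilon^2)$. This is negative, because $c_4\neq0$ gives $qg_r''(q)>g_r'(q)$. Thus $\psi(\bar p;\theta)<\psi^{\rm RS}$.

On the other hand, expanding in $\beta$ gives

$$\inf_\delta\mathcal P^{\rm RS}(\theta,\delta)+\alpha\beta\Delta/2=h(\theta)+\psi^{\rm RS}+O(\beta).$$

The claim follows. ∎

**Activations.** For ReLU and leaky ReLU, $c_j(r)=\sqrt r\,c_j(1)$ and $c_2(1)\neq0$, so the three assumptions hold.

Softplus, GELU and SiLU are Lipschitz and equal $z/2$ plus an even function. In each case $\sigma''(z)=\int\cos(\omega z)\rho(\omega)\,d\omega$ with $\rho>0$. With $k(\omega)=\pi\omega/\sinh\pi\omega$, the density $\rho$ is proportional to $k$, to $(1+\omega^2)e^{-\omega^2/2}$ and to $k-\omega k'$, respectively. For even $j\ge2$,

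$$c_j(r)=\frac{(-1)^{j/2-1}r^{j/2}}{\sqrt{j!}}\int\omega^{j-2}e^{-r\omega^2/2}\rho(\omega)\,d\omega ,$$

which gives the sign condition.

The centered even part of $\sigma(\sqrt rZ)$, divided by $c_2(r)$, is continuous in $r$ as an element of $L^2$. It converges to $\mathrm{He}_2(Z)$ as $r\to0$, and to a multiple of $|Z|-\mathbb E|Z|$ as $r\to\infty$. The family is therefore relatively compact in $L^2$, which gives the third assumption.
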